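# Universal Plans for All Bounded Environments, and Optimal Ones for Polygons and Grid-Connected Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal plan is a single infinite action sequence that, executed without sensing, solves every planning problem in a class. Timperi, LaValle and LaValle built one from any normal sequence, for planar environments whose fine interior grids are all connected. We strengthen their theorem with two different plans. The first needs only a rich sequence, and solves every problem in a bounded subset of $\mathbb R^d$ that is solvable with step sizes $2^{-l}$. This includes every bounded connected open set with an open goal, whatever its boundary. The second works on the interiors of their environments and on all polygons. It finds every goal ball of radius $r$ centered in a fixed compact part of the interior within $O(r^{-2})$ steps, with a constant depending on the environment, that part and the start. This order is optimal, whereas the earlier plan needs superpolynomially many steps. We also prove, for normal sequences and a unit initial step, their conjecture that an adaptive step size rule is universal on their class.

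## 1 Introduction

Consider a point robot that moves parallel to the coordinate axes and stays in place whenever a move is obstructed. It has no map and no sensors. Timperi, LaValle and LaValle [1, Theorem 15] showed that one fixed action sequence $\gamma_{\alpha,w}$, built from a normal sequence $\alpha$ and a weight $w>0$, brings this robot to every goal ball in every planar environment with a *globally connected grid representation* (GCGR). This means that all sufficiently fine dyadic grids, however translated, meet the interior in a connected grid.

That theorem has two limitations. The GCGR condition excludes environments as simple as a sharp triangle. The plan is also slow: some goals of radius $r$ take $\exp(c\log^2(1/r))$ steps, even in a square. Are these limitations a necessary price of blindness? We show that neither is.

- **No regularity is needed (Theorem 4).** In every dimension, each rich sequence gives a plan that solves all bounded problems solvable with step sizes $2^{-l}$. For almost every sequence, the time is polynomial in the inverse clearance at fixed diameter.
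- **The optimal order of search time is attainable (Theorem 7).** One computable plan finds goals of radius $r$ in $O(r^{-2})$ steps in every polygon and in the interior of every GCGR environment. The constant depends on the environment, the start, and a compact interior region containing the goal's center. A robot with a map and a position sensor cannot improve the order unless it knows where the goal is. In dimension $d$, the bound is $O(r^{-d})$ on the environments of *finite resolution* defined below.

The experiments in [1] also use a plan whose digits decide whether to halve or double the step size, and its universality is conjectured there. We prove this for normal sequences on environments of finite resolution (Theorem 14), and show that it can fail in a triangle.

## 2 Universal Plans

Two questions organize the paper.

- **Q1:** How irregular may the environments be if one plan is to solve all of them?
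- **Q2:** How fast can one plan search an environment that it does not know?

### 2.1 Digit Sequences and Blind Search

A sequence over $\{0,1,2,3\}$ is *rich* if it contains every finite word, in which case every tail does too. It is *normal* if each word of length $k$ has limiting frequency $4^{-k}$. We use the standard fact that the consecutive disjoint digit pairs of a normal sequence form a normal sequence in base 16 [2].

For finite graphs, Aleliunas et al. [3] obtained universal traversal sequences of polynomial length from random walks and a union bound. Lemma 3 is their argument. Funke, Nusser and Storandt [4] give a cubic bound for solving all grid mazes of a given size at once. David and Tiba [5] study blind robots in infinite mazes. They record the device of treating mazes one at a time while tracking the robot in each, which we use twice. Their Problem 1.2, on nested hypercubes, is the discrete precursor of the phases in Theorem 4.

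For Q2, Pelc [6] determines the optimal path length for finding a target in the plane without obstacles. There the robot always knows its displacement, and obstacles destroy this knowledge. We share time among guesses about the environment as in Levin's universal search [7]. In polygons we also push against walls to reduce uncertainty, an idea from sensorless manipulation [8]. To our knowledge, [1] is the strongest earlier result for the continuous problem studied here.

### 2.2 Basic Concepts and Notation

Fix $d\ge2$. The actions of *level* $l$ are $\pm2^{-l}e_i$, $1\le i\le d$. Let $U_m$ be the set of actions of levels $0,\dots,m$, and let $U=\bigcup_m U_m$. These are the step sizes used by $\gamma_{\alpha,w}$.

An *environment* is a bounded set $X\subset\mathbb R^d$ with a transition function $f(x,u)\in\{x,x+u\}\cap X$ such that:

- **(F)** if the segment $[x,x+u]$ lies in $X$, then $f(x,u)=x+u$;
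- **(R)** if $f(x,u)=x+u$, then $f(x+u,-u)=x$.

The *endpoint rule* of [1] accepts a move exactly when $x+u\in X$. It satisfies both conditions, as does the stricter rule that requires the whole segment to lie in $X$. Unless a rule is named, our results hold for any rule satisfying (F) and (R). A plan *solves* $(X,x_I,X_G)$ if its trajectory from $x_I$ visits $X_G$.

In [1], $X$ is compact, but the analysis follows the robot on grids in $\operatorname{int}X$. Theorem 4 covers either choice of state space. Theorems 7 and 14 cover the interior of a GCGR environment, and also the environment itself when it is the closure of its interior.

Let $[x]_m$ be the set of states reachable from $x$ by words over $U_m$. By (R), these sets partition $X$. Since $[x]_m\subset x+2^{-m}\mathbb Z^d$, an environment of diameter at most $D$ satisfies

$$|[x]_m|\le (D2^m+1)^d\le n_m:=(m+1)2^{dm}\qquad\text{if } m+1\ge(D+1)^d. \tag{1}$$

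Balls $B_r(x)$ are open. We write concatenation of words as a product.

**Lemma 1 (Tracking a path).** *Let $h=2^{-m}$, and let $\pi$ be a path from $x$ to $y$ whose closed $\sqrt d\,h$-neighborhood lies in $X$. Then steps of size $h$ lead from $x$ to any point of $x+h\mathbb Z^d$ nearest to $y$.*

*Proof.* Take the closed cubes of the lattice $x+h\mathbb Z^d$ that meet $\pi$. They lie in $X$, their union is connected, and two intersecting cubes share a vertex. Their edges therefore form a connected graph containing both required points. By (F), every edge can be traversed. ∎

## 3 Universal Plans for Bounded Environments

A fine step may carry the robot into a recess from which coarser steps cannot free it. However, as long as it has used only $U_m$, it remains in the finite set $[x_I]_m$. We therefore retain all earlier step sizes, and introduce a new one only after this set has certainly been explored.

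### 3.1 Complete Words for Finite Mazes

**Definition 2 (Maze; complete word).** Consider an alphabet of $q$ actions, closed under $u\mapsto-u$. A *maze* is a finite, strongly connected deterministic automaton with transition function $g$ such that $g(x,u)=y\ne x$ implies $g(y,-u)=x$. A word is *$n$-complete* if it visits every state of every maze with at most $n$ states, from every initial state.

Completeness is decidable by enumeration. A word containing an $n$-complete word as a consecutive subword is itself $n$-complete.

**Lemma 3 (Short complete words, after [3]).** *For integers $n\ge2$ and $t\ge1$, a uniformly random word of length*
$$2qn^2\big(\lceil(qn+3)\log_2n\rceil+t\big)$$
*is $n$-complete with probability at least $1-2^{-t}$.*

*Proof.* Random actions give an irreducible Markov chain with a symmetric transition matrix. Its stationary distribution is uniform, so every mean return time is at most $n$. If $y\ne x$ is adjacent to $x$, the step from $x$ to $y$ has probability at least $1/q$. Hence the mean time to hit $x$ from $y$ is at most $qn$. Summing along a path bounds every mean hitting time by $qn^2$.

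By Markov's inequality, a block of $2qn^2$ actions visits a given target with probability at least $1/2$, wherever it starts. There are at most $n^{qn+3}$ choices of maze, start and target. A union bound finishes the proof. ∎

Let $W_m$ be the lexicographically first among the shortest $n_m$-complete words over $U_m$. It is computable. Lemma 3, with $q=2d(m+1)$ and $t=m$, gives $|W_m|=O(m^62^{3dm})$.

### 3.2 A Self-refining Action Sequence

Given a digit sequence $\alpha$, define the plan $\Gamma_\alpha$ in phases $m=1,2,\dots$. In phase $m$, number the actions of $U_m$ from $0$ to $q-1$, and read the digits in blocks of length $b=\lceil\log_4q\rceil$. A block with value less than $q$ is executed as the corresponding action. Other blocks are skipped. The phase ends as soon as the word executed during it is $n_m$-complete. This rule depends only on $\alpha$ and $d$.

A problem has *clearance* $\varepsilon$ if some path from $x_I$ to a point $x_G$ has its open $\varepsilon$-neighborhood in $X$, and $B_\varepsilon(x_G)\subset X_G$.

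**Theorem 4 (Universal plan for bounded environments).**

1. *For every rich $\alpha$, the plan $\Gamma_\alpha$ solves every problem in a bounded environment that is solved by some finite word over $U$. In particular, it succeeds whenever $\operatorname{int}X$ is connected, $x_I\in\operatorname{int}X$, and $X_G\subset X$ contains a ball.*
2. *For almost every $\alpha$, it solves every problem of diameter at most $D$ and clearance $\varepsilon\le1/2$ within $C(\alpha,d,D)\,\varepsilon^{-3d}\log^6(1/\varepsilon)$ steps.*

*The computable plan $W_1W_2\cdots$ has both properties as well.*

*Proof.* We first check that each phase ends. Encode $W_m$ by digit blocks, pad the encoding to a length congruent to $1$ modulo $b$, and repeat it $b$ times. This word occurs in the unread tail of $\alpha$, and one of its $b$ copies is aligned with the blocks being read. The phase ends no later than that copy.

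During phases $1,\dots,m$, the robot stays in $[x_I]_m$, which is a maze over $U_m$. Once (1) applies, phase $m$ visits all of it. If some word over $U$ solves the problem, then $[x_I]_m$ meets $X_G$ for all large $m$, so $\Gamma_\alpha$ succeeds.

If the clearance is $\varepsilon$, Lemma 1 shows that $[x_I]_m$ meets $X_G$ whenever $\sqrt d\,2^{-m}<\varepsilon$. The special case in part 1 has positive clearance, so part 1 follows.

For independent uniform digits, the actions in phase $m$ are independent and uniform on $U_m$. Lemma 3 with $t=m$ and the Borel–Cantelli lemma show that, almost surely, phase $m$ has length $O(m^62^{3dm})$. Sum these lengths up to the first $m$ that satisfies both (1) and $\sqrt d\,2^{-m}<\varepsilon$. This gives part 2. The same reasoning applies to $W_1W_2\cdots$. ∎

Every problem covered by [1, Theorem 15] is solvable on a sufficiently fine grid, so it is covered by Theorem 4.

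The proof uses little beyond reversibility and a bound on $|[x]_m|$. It therefore extends to some differential constraints, a direction proposed in [1]. For $d\ge3$, the *chained system* has the vector fields
$$Y_1=\partial_1+x_2\partial_3+\dots+x_{d-1}\partial_d,\qquad Y_2=\partial_2.$$
An action of level $l$ follows $\pm Y_1$ or $\pm Y_2$ for time $2^{-l}$, and does nothing if that arc leaves $X$. Lattice structure in the reachable sets of quantized nonholonomic systems was studied by Marigo, Piccoli and Bicchi [9].

**Corollary 5 (Chained systems).** *Every rich sequence gives a plan for the chained system that reaches every nonempty open goal from every start, in every bounded connected open $X\subset\mathbb R^d$.*

*Proof.* Put $h=2^{-m}$ and $y=(x_2,\dots,x_d)$. The flow of $Y_1$ acts on $y$ by $e^{sN}$, where $N$ is the nilpotent shift. The flow of $Y_2$ adds a multiple of the first basis vector $\mathbf e$. After actions of level at most $m$, the coordinate $x_1$ has changed by some $\tau\in h\mathbb Z$, and
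$$y=e^{\tau N}y_I+\sum_i s_ie^{\tau_iN}\mathbf e,\qquad s_i,\tau_i\in h\mathbb Z.$$
The sum lies in $\prod_{l=0}^{d-2}(h^{l+1}/l!)\mathbb Z$. Thus $O(2^{\kappa m})$ states are reachable within $X$, where $\kappa=1+d(d-1)/2$. Run the construction with this action set and $n_m=(m+1)2^{\kappa m}$. As before, it visits every reachable state.

The brackets of $Y_1$ and $Y_2$ include $\partial_3,\dots,\partial_d$ up to sign. The Chow–Rashevskii theorem [10] states that a bracket-generating family joins any two points of a connected manifold by finitely many forward or backward flow arcs. Apply it in $X$, and round the durations to nearby dyadic rationals. The path stays in $X$ and still ends in the goal. ∎

## 4 Universal Plans with Optimal Search Time

### 4.1 Finite Resolution and the Optimal Rate

A word *$r$-covers* a set $K$ from $x$ if, started at $x$, it visits $B_r(y)$ for every $y\in K$. A plan has the *optimal rate* in $(X,x_I)$ if, for every compact $K\subset\operatorname{int}X$, there is a constant $C$ such that its first $Cr^{-d}$ actions $r$-cover $K$, for all $0<r\le1$.

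The name is justified by volume. Any trajectory of $T$ actions that $r$-covers $K$ satisfies
$$(T+1)\operatorname{vol}(B_1)\,r^d\ge\operatorname{vol}(K),$$
even if it was designed for $X$ and $x_I$.

The plan $\gamma_{\alpha,w}$ is far from this bound. It first uses the step size $2^{-m}$ after more than $m(m+1)/2$ blocks, and each block after the first multiplies the elapsed time by at least $1+w$. Until then the robot lies in $x_I+2^{1-m}\mathbb Z^2$, which does not $2^{-m}$-cover a fixed disc when $m$ is large. So covering at radius $r=2^{-m}$ takes at least $(1+w)^{m^2/2}$ steps.

**Definition 6 (Finite resolution; polygon).** An environment with nonempty interior has *finite resolution* if, for every ball $G\subset X$, there is an $m$ such that $[x]_m$ meets $G$ for all $x\in X$. A *polygon* is a compact planar region with connected interior, bounded by finitely many disjoint simple closed polygonal curves, or the interior of such a region. Holes are allowed.

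Finite resolution holds exactly when each ball is visited by some finite word over $U$ from every start. Necessity is immediate, and $W_m$ with large $m$ gives sufficiency. Section 4.4 shows that GCGR implies finite resolution. The triangle in Proposition 16 has neither property.

**Theorem 7 (Optimal universal search plan).** *For each $d\ge2$ there is a computable plan $\Pi$ over $U$ that has the optimal rate*

1. *in every environment of finite resolution, with $C$ independent of $x_I\in X$; and*
2. *when $d=2$, also in every polygon, from every $x_I\in\operatorname{int}X$.*

The difficulty is that the robot can afford only a bounded number of actions per cell of diameter $r$. A complete word for the grid at scale $r$ is too expensive. We construct cheaper words that each work under a finite guess about $X$, and then run all the guesses.

### 4.2 Scheduling the Guesses

**Definition 8 (Routine).** A *routine* consists of a positive integer $A$ and words $R(j,k)$ over $U_j$, defined for $A\le k\le j\le2k$, with $|R(j,k)|\le A2^{dk}$. It *serves* a set $G$ in $(X,x_I)$ if, for all sufficiently large $k$ and all $j\in[k,2k]$, the word $R(j,k)$ $A2^{-k}$-covers $G$ from every state of $[x_I]_j$.

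Requiring success from all of $[x_I]_j$ protects a correct guess from the movements made by incorrect ones.

**Lemma 9 (Scheduling).** *Given a computable list of routines, there is a computable plan with the following property. It has the optimal rate in $(X,x_I)$ whenever every interior point has a neighborhood served by a routine in the list.*

*Proof.* Let the $i$th routine be $(A_i,R_i)$, and put $c_i=i+A_i$. In round $j$, execute $R_i(j,j-c_i)$ for each of the finitely many $i$ with $2c_i\le j$. These words are defined, and their total length is at most
$$2^{dj}\sum_i A_i2^{-i-A_i}\le2^{dj}.$$
Round $j$ therefore ends by time $2\cdot2^{dj}$. Up to that time only $U_j$ has been used, so the robot is in $[x_I]_j$.

If routine $i$ serves $G$, then every sufficiently late round $j$ covers $G$ at radius $A_i2^{c_i-j}$. Thus $G$ is $r$-covered in $O(r^{-d})$ steps. Finitely many served neighborhoods cover any compact $K\subset\operatorname{int}X$. ∎

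### 4.3 Proof of Optimality

The first family of routines uses coarse steps for travel, and fine steps to advance the robot's position modulo the coarse grid. Collisions make the size of each advance uncertain, but they cannot reverse it or reduce it to zero.

Fix $m$, and write $W_m=u_1\cdots u_L$. Put $h=2^{-m}$, $\delta=2^{-k}$ and $N=h/\delta$. For $1\le i\le d$, define
$$P_i=(\delta e_i)\,u_1\,(\delta e_i)\,u_2\cdots u_L\,(\delta e_i),\qquad S_0=W_m,\qquad S_i=(S_{i-1}P_i)^N.$$
The *odometer routine* with parameter $m$ is $R(j,k)=S_d$, with $A=m+(2d+1)(L+1)$. Its length is
$$LN^d+(2L+1)(N+\dots+N^d)\le A2^{dk}.$$

**Lemma 10 (Odometers).** *In an environment of finite resolution, every interior point $z$ has a neighborhood served by an odometer routine. The covering holds from every state of $X$, for all $k\ge A$.*

*Proof.* Choose $\rho$ with $B_{2\rho}(z)\subset X$, and put $G=B_\rho(z)$. Take $m$ so large that (1) holds, $\sqrt d\,h<\rho$, and every $[x]_m$ meets $G$.

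Fix $y\in G$. From any state $x$, the word $W_m$ visits all of $[x]_m$. By Lemma 1, applied to a segment in $G$, this includes a point of $x+h\mathbb Z^d$ nearest to $y$.

In every execution of $P_i$, at least one of the $L+1$ inserted steps succeeds. Otherwise the robot would follow the trajectory of $W_m$. It would then attempt $\delta e_i$ at a point of $G$, where (F) forces success.

We claim that, from any start, some copy of $S_0$ within $S_i$ begins at a state $x$ satisfying
$$\operatorname{dist}(x_l-y_l,h\mathbb Z)\le(L+1)\delta\qquad(1\le l\le i).$$
For $i=0$ there is nothing to prove. For $i\ge1$, let $t_0$ be the initial $i$th coordinate. Let $t_a$ be $t_0$ plus $\delta$ times the number of successful inserted steps in the first $a$ copies of $P_i$. Then
$$\delta\le t_{a+1}-t_a\le(L+1)\delta,\qquad t_N\ge t_0+h.$$
Hence some interval $[t_a,t_{a+1})$ with $a<N$ contains a number congruent to $y_i$ modulo $h$. Throughout the $(a+1)$st copy of $S_{i-1}$, the $i$th coordinate is congruent to $t_a$ modulo $h$. Applying the induction hypothesis to that copy proves the claim.

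For $i=d$, the resulting copy of $W_m$ comes within $\sqrt d(L+1)\delta<A\delta$ of $y$. ∎

In a polygon, an odometer can become stuck near a sharp vertex. The second family of routines deliberately drives the robot toward the vertices. This leaves a bounded number of possible states, however fine the grid.

**Lemma 11 (Polygon routines).** *For $d=2$ there is a computable list of routines with the following property. For every polygon $X$ and all $x_I,z\in\Omega:=\operatorname{int}X$, some routine in the list serves a neighborhood of $z$.*

*Proof.* Put $\delta=2^{-j}$. All constants below are independent of $j$ and $k$, and both indices are assumed large. We use an elementary geometric fact.

> **(G)** For each $a$ there is a $b$ such that the following holds for small $\delta$. If $x\in X$ is at distance at least $b\delta$ from every vertex, then within $B_{a\delta}(x)$ the set $X$ coincides with a half-plane or the whole plane.

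Indeed, nonadjacent edges are a positive distance apart, and adjacent edges meet at a nonzero angle.

*Step 1: reducing to boundedly many states.* Write the lines of the nonhorizontal edges as $x_1-\sigma x_2=c$. Choose integers $a>\max|\sigma|$ and $D\ge\operatorname{diam}X$. Let $\mathsf l,\mathsf r,\mathsf u$ be the left, right and upward steps of size $\delta$, and put
$$Y=\mathsf l^a\,\mathsf u\,\mathsf r^{a+1},\qquad Z=Y^{(a+2)D2^j}.$$

Consider the potential $\Phi(x)=x_1+(a+1)x_2$. If $\mathsf u$ succeeds, then $Y$ raises $\Phi$ by at least $\delta$. If $\mathsf u$ fails, then by (R) the right steps undo the successful left steps, and at least one further right step is attempted. So $Y$ either raises $\Phi$ by at least $\delta$ or fixes the state. The range of $\Phi$ on $X$ has length at most $(a+2)D$, so $Z$ ends at a fixed point $x$ of $Y$.

At such an $x$, the step $\mathsf r$ is blocked, and the step $\mathsf u$ in $Y$ fails. Suppose that (G) applies at $x$ with radius $(a+2)\delta$. Since $\mathsf r$ is blocked, the local half-plane is $x_1-\sigma x_2\le c$, or its open version. All $a$ left steps then succeed. So does $\mathsf u$, because $a+\sigma>0$. This is a contradiction.

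Consequently there is an integer $b$ such that every fixed point is at distance less than $b\delta$ from a vertex. Enlarge $b$ so that (G) also holds with radius $6\delta$. Call a state *cornered* if it is at distance less than $b\delta$ from a vertex. The lattice $x_I+\delta\mathbb Z^2$ has at most a constant number $\beta$ of cornered states. In particular, the image $Q$ of $[x_I]_j$ under $Z$ has at most $\beta$ elements.

*Step 2: leaving a corner.* Choose $\lambda>0$ such that, for each vertex $v$, the set $X$ coincides with a sector within $B_{2\lambda}(v)$. Let $x\in Q$. The state $x_I$ is reachable from $x$ over $U_j$, and is not cornered when $\delta$ is small. A shortest word from $x$ to a non-cornered state thus has at most $\beta$ actions, all successful.

A move between cornered states has length less than $2b\delta$ or greater than $\lambda$. Only the last move can therefore have length in $(2b\delta,\lambda]$. If it does, we replace it by $2b$ steps of size $\delta$ along the same line. If the local sector is convex, the original direction is free. Otherwise its complement is convex, so at least one of the two directions is free. In both cases the new endpoint is not cornered.

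The endpoint now lies within $3b\delta$ of the fixed finite set
$$\{v+u:\ v\text{ a vertex},\ u=0\text{ or }u\in U\text{ with }|u|>\lambda\}.$$
For small $\delta$, it is within that distance of the subset $F$ of these points lying in $\overline\Omega$. If (G) gives a half-plane at the endpoint, take three further steps of size $\delta$ in the axis direction closest to its inward normal. Since $3/\sqrt2>2$, the final state $x'$ satisfies $B_{2\delta}(x')\subset\Omega$.

Call a *$p$-pattern* a word of at most $p$ formal actions $\pm2^{-l}e_i$ or $\pm2^l\delta e_i$, with $0\le l\le p$. We have shown that, for some constant $p$, every $x\in Q$ has a $p$-pattern leading to a state $x'$ with
$$B_{2\delta}(x')\subset\Omega,\qquad |x'-y|\le p\delta\ \text{ for some }y\in F. \tag{2}$$

*Step 3: traveling to $z$ and sweeping.* Choose $\rho=2^{-s}$ with $B_{4\rho}(z)\subset\Omega$. Near each $y\in F$, the set $\Omega$ coincides with $y+\Sigma$, where $\Sigma$ is an open sector or the whole plane. There is an open cone of vectors $\nu$ such that $\overline\Sigma+t\nu\subset\Sigma$ for all $t>0$. If $\Sigma$ is convex, take $\nu\in\Sigma$. Otherwise take $-\nu$ in the interior of its complement.

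Choose a polygonal path $\pi_y$ from $y$ into $B_{\rho/2}(z)$ that lies in $\Omega$ except possibly at $y$. We may take its displacement vectors to have dyadic rational coordinates, and its first segment to be short and in such a direction $\nu$.

Translate $\pi_y$ so that it starts at a state $x'$ satisfying (2). For small $\delta$, its open $2\delta$-neighborhood lies in $\Omega$. Along the first segment this follows from $\Sigma+t\nu\subset\Sigma$, and along the rest it follows by compactness. Lemma 1 gives a word of steps of size $\delta$ that follows this path and ends in $B_\rho(z)$. Taking a shortest route in the edge graph of that lemma, the word has length $O(2^j)$ and depends only on $j$ and the displacement vectors.

Let $M$ be a word of $O(4^k)$ steps of size $2^{-k}$ that, in free space from the origin, visits all of $2^{-k}\mathbb Z^2\cap[-2\rho,2\rho]^2$ without leaving this square. From any point of $B_\rho(z)$, it stays in $B_{4\rho}(z)$ and $2^{-k}$-covers $B_\rho(z)$.

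*Step 4: trying the possibilities.* Let $I$ be the set of pairs consisting of a $p$-pattern and one of the paths $\pi_y$. It is finite and independent of $j$ and $k$. For $\iota\in I$, let $E_\iota$ consist of the pattern, the word for the path, $M$, and $Z$, in that order. Every $E_\iota$ maps $Q$ into $Q$. Moreover, each $x\in Q$ has a *good letter* $\iota(x)$, for which $E_{\iota(x)}$ $2^{-k}$-covers $B_\rho(z)$ from $x$.

List all deterministic automata over $I$ with at most $\beta$ numbered states, with an initial state, and with one designated letter at each state. Suppose that there are $T$ of them. Define $\iota_t$ to be the designated letter at the state that the $t$th automaton reaches on $\iota_1\cdots\iota_{t-1}$. Put
$$R(j,k)=Z\,E_{\iota_1}\cdots E_{\iota_T}.$$
From any state of $[x_I]_j$, the initial $Z$ brings the robot into $Q$. The resulting automaton on $Q$, with its good letters designated, occurs in the list. Hence a good letter is executed, and $B_\rho(z)$ is covered.

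Since $j\le2k$, the length of $R(j,k)$ is $O(2^j+4^k)=O(4^k)$. The words depend only on the integers $a,D,\beta,p,s$ and on finitely many dyadic displacement vectors. Any such data define a routine, with a computable constant $A$ large enough that all the words are over $U_j$ and satisfy the length bound. Enumerating the data gives the list. ∎

*Proof of Theorem 7.* Apply Lemma 9 to the odometer routines, together with the polygon routines when $d=2$. Lemmas 10 and 11 verify its hypothesis in the two cases. The choices in Lemma 10 do not involve $x_I$, which gives the uniformity in part 1. ∎

### 4.4 Environments of Finite Resolution

**Proposition 12 (Sufficient conditions).** *The following environments have finite resolution:*

1. *under the endpoint rule, the interior of any GCGR environment, and the environment itself if it is the closure of its interior;*
2. *any bounded $X\subset\mathbb R^d$ with connected interior such that, for some $\rho>0$, every point of $X$ lies in the closure of a ball $B_\rho(y)\subset X$.*

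*Proof.* Fix a ball $G\subset X$, and a smaller ball $G'$ with $\overline{G'}\subset G$.

1. For large $m$, every interior grid of spacing $2^{-m}$ is connected and meets $G'$. This proves the first assertion. For the second, approximate a boundary state $x$ by interior states. Their shortest grid paths to $G'$ have bounded length, so infinitely many use the same word. In the limit, that word leads from $x$ to $\overline{G'}$ through points of the closed set $X$.

2. From $x\in\overline{B_\rho(y)}\cap X$, repeatedly take a step of size $h=2^{-m}$ that reduces a coordinate of $x-y$ of largest absolute value, until $\|x-y\|_\infty<h$. These steps succeed by (F). For small $h$, they end in the compact set of points at distance at least $\rho/2$ from the complement of $X$. This set and the center of $G$ lie in a common compact path-connected subset of $\operatorname{int}X$. Lemma 1 now applies with one value of $m$ for all starts. ∎

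The model of [1] permits steps of any length. With this freedom, a variant of $\Pi$ attains the optimal rate with no local condition on the boundary.

**Corollary 13 (Irregular planar domains).** *Under the endpoint rule, one computable plan with dyadic rational step lengths has the optimal rate, from every start, in every $X$ with $\Omega\subset X\subset\overline\Omega$. Here $\Omega\subset\mathbb R^2$ is any nonempty bounded connected open set whose closure contains no corner of its axis-parallel bounding box.*

*Proof.* Replace $U_m$ by $V_m=\{\pm a2^{-m}e_i:1\le a\le4^m\}$ in the definitions of $[x]_m$, $W_m$ and the odometers. Bound (1) and Lemma 10 are unchanged. Schedule these odometers as in Lemma 9. The restriction to $U_j$ is unnecessary here, because odometers work from every state. It remains to check finite resolution for the alphabets $V_m$.

The projections of $\Omega$ onto the axes are open intervals. Since $x\in\overline\Omega$ is not a corner, one of its coordinates lies in the corresponding interval. Thus an axis-parallel line through $x$ meets $\Omega$, and a single dyadic jump takes a neighborhood of $x$ into a compact subset of $\Omega$. Finitely many such neighborhoods cover $\overline\Omega$. For large $m$, every state can therefore reach a fixed compact subset of $\Omega$ by one action of $V_m$. Every ball in $X$ contains a ball in $\Omega$, so we conclude by Lemma 1 as above. ∎

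## 5 The Halving and Doubling Plan

Let $d=2$, and let $c$ be a bijection from the digits to the four unit directions. The adaptive plan of [1, Section 6], which we call $\Delta_\alpha$, reads two digits per action. Put $\xi_n=1$ if $\alpha_{2n}=3$, and $\xi_n=-1$ otherwise. Define
$$\ell_0=0,\qquad \ell_n=\max(0,\ell_{n-1}+\xi_n),\qquad \Delta_\alpha(n)=2^{-\ell_n}c(\alpha_{2n-1}).$$
The experiments in [1] set the initial step to half the environment's width. We fix it at $1$, so that the plan is independent of the environment. They also use the digits of $\pi$, whose normality is unknown. We assume normality, as their main theorem does.

**Theorem 14 (Universality of the adaptive plan).** *For every normal $\alpha$ and every planar environment of finite resolution, $\Delta_\alpha$ visits every ball $G\subset X$ with positive lower frequency, from every start.*

There are two obstacles. The plan cannot change its step size without attempting a move at each intermediate size. Also, its level is an unbounded counter, so results on finite automata do not apply directly.

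Call a word an *excursion* if its levels $l_1,\dots,l_t$ satisfy $l_t=0$ and $l_i\in\{l_{i-1}+1,\max(0,l_{i-1}-1)\}$, where $l_0=0$. Excursions can be concatenated. Each is generated from level $0$ by some block of digit pairs.

**Lemma 15 (Excursions preserve reachability).** *If $y\in[x]_m$, then some excursion over $U_m$ leads from $x$ to $y$.*

*Proof.* Let $M_l$ be the relation consisting of the pairs $(x,f(x,u))$ with $u$ of level $l$. It is symmetric by (R), and every state is related to some state. Hence the composition $M_lM_l$ contains the identity.

Let $E$ be the transitive relation of reachability by excursions over $U_m$. Clearly $M_0\subset E$. For $1\le l\le m$, put
$$T_l=M_1\cdots M_{l-1}M_lM_{l-1}\cdots M_1.$$
Then $T_l\subset T_lM_0M_0\subset E$, and
$$M_l\subset(M_{l-1}\cdots M_1)\,T_l\,(M_1\cdots M_{l-1}).$$
Induction on $l$ gives $M_l\subset E$. ∎

*Proof of Theorem 14.* Choose $m$ so that every $[x]_m$ meets $G$. These mazes have bounded size. With the initial state and the states in $G$ marked, they fall into finitely many isomorphism types. Treat the types one at a time, using Lemma 15 to append an excursion that leads from the current state of that type to $G$. The result is one excursion that visits $G$ from every state. Let $\omega$ be a block of $t$ digit pairs that generates it. It suffices to show that $\omega$ starts at level $0$ with positive lower frequency.

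Put $H_n=\xi_1+\dots+\xi_n$, with $H_0=0$. Then $\ell_n=H_n-\min_{i\le n}H_i$, and normality gives $H_n=-n/2+o(n)$. Let
$$J=\{n\ge1:H_n<H_i\text{ for all }0\le i<n\}.$$
The level is $0$ on $J$. Since $|J\cap[1,n]|\ge-H_n$, the lower density of $J$ is at least $1/2$.

Now define
$$J_K=\{n\ge K:H_n<H_i\text{ for }n-K\le i<n\}\supset J\cap[K,\infty).$$
Membership depends only on the last $K$ digit pairs. By normality, $J_K$ has density $p_K$, the probability that a random walk with upward probability $1/4$ and downward probability $3/4$ is negative at times $1,\dots,K$. This walk ever rises one unit above its starting point with probability $1/3$. Therefore $p_K\to\frac34\cdot\frac23=\frac12$.

The upper density of $J_K\setminus J$ is at most $p_K-1/2$. By normality again, the indices of $J_K$ followed by $\omega$ have density $16^{-t}p_K$. So the indices of $J$ followed by $\omega$ have lower density at least
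$$16^{-t}p_K-(p_K-\tfrac12).$$
As $K\to\infty$, this tends to $16^{-t}/2>0$. ∎

Unlike $\Gamma_\alpha$ and $\Pi$, the adaptive plan need not solve polygons.

**Proposition 16 (Failure in a triangle).** *Let $X=\{(x,y):x/2\le y\le2x,\ x+y\le3\}$ and $x_I=(1/4,1/4)$. For some normal $\alpha$, the plan $\Delta_\alpha$ never visits $B_{1/4}((1,1))$.*

*Proof.* Write $\sigma=x+y$. The inequalities defining $X$ show that every step longer than $\sigma$ is blocked. In particular, $X$ does not have finite resolution. They also show that a step of length at most $\sigma/4$ that decreases the larger coordinate succeeds.

From a state with value $\sigma_0$, choose $l$ with $\sigma_0/16<2^{-l}\le\sigma_0/8$. Run an excursion with levels $1,2,\dots,l,\dots,1,0$, always attempting to decrease the larger coordinate. At level $l$, either $\sigma<\sigma_0/2$ already or the step succeeds. Thus $\sigma$ never increases, and it ends at most $15\sigma_0/16$. Repeating this gives digit blocks $s_1,s_2,\dots$ that generate excursions, never increase $\sigma$, and leave $\sigma<2^{-i}$ after $s_1\cdots s_i$.

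Fix a normal sequence. Let $w_i$ consist of its first $i$ pairs, followed by the $\ell_i$ doubling pairs needed to return to level $0$. The formula for $\ell_i$ in the preceding proof gives $\ell_i=o(i)$. Hence the frequency in $w_i$ of each fixed word tends to its normal value. All actions generated by $w_i$ have level at most $i$, so they are blocked after $s_1\cdots s_i$.

Take $\alpha=s_1w_1^{N_1}s_2w_2^{N_2}\cdots$, where
$$N_i\ge i\big(|s_1w_1^{N_1}\cdots s_i|+|s_{i+1}w_{i+1}|\big).$$
Apart from a fraction of at most $1/i$, any prefix ending in $s_{i+1}w_{i+1}^{N_{i+1}}$ consists of whole copies of $w_i$ and $w_{i+1}$. So $\alpha$ is normal. Along its trajectory $\sigma\le1/2$, whereas $\sigma>1$ throughout the goal. ∎

## 6 Conclusions

Universal planning in a bounded environment requires neither boundary regularity nor normality. In polygons and in environments of finite resolution, which include the interiors of those in [1], one blind plan also matches the order of search time of a robot that knows the map and its own position.

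The plans of Theorems 4 and 7 are different, and we do not know whether one plan can have both properties. The first pauses at each resolution until exploration is certain, while the second must keep refining. The constants in Theorem 7 can be very large, and we make no claim that their dependence on the environment is optimal. It also remains open whether the exponent $3d$ in Theorem 4 can be lowered, and whether the optimal rate extends to all polyhedra in dimension three and above.
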